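\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\Z}{\operatorname{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\be}{{\bf e}}
\newcommand{\bx}{{\bf x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Zero forcing, the Fano plane, and controllability of networks with couplings of one sign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burgarth, D'Alessandro, Hogben, Severini and Young proved that a zero forcing set of a connected graph controls, in both the linear and the quantum sense, every real symmetric matrix with that graph whose nonzero off-diagonal entries have one sign. We determine how far zero forcing is from being necessary for this conclusion when the number of controls is fixed. We construct graphs of arbitrarily large order $n$ in which seven vertices control all such matrices, although the zero forcing number is $3n/7+4$. The constant $3/7$ is best possible: if $s$ vertices control all such matrices, then the zero forcing number is at most $(3n+2s(s+1))/7$. For fixed $s$ and $n\to\infty$, the largest possible ratio of the zero forcing number to $n$ tends to $0$ if $s\le2$, to $1/3$ if $3\le s\le6$, and to $3/7$ if $s\ge7$. The same results hold for the class of positively weighted Laplacians. The proof includes a sharp bound of independent interest: a loopless digraph on $k$ vertices with no even directed cycle can be made acyclic by deleting at most $3k/7$ vertices.
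\end{abstract}

\section{Introduction}\label{sintro}

This paper concerns the number of vertices of a network that must be controlled when the signs of the couplings are known but their strengths are not. Zero forcing gives an upper bound for this number, and we ask how wasteful that bound can be. The answer involves sign-nonsingular matrices and even cycles in digraphs. We first recall the control problem and the earlier work, and then describe the results.

\subsection{Background}

Let $G$ be a connected simple graph with vertex set $V=\{1,\dots,n\}$. A real symmetric matrix $A=[a_{uv}]$ \emph{has graph} $G$ if, for $u\neq v$, we have $a_{uv}\ne0$ exactly when $uv$ is an edge. The diagonal is unrestricted. Let $S\subseteq V$, and let $\be_j$ be the $j$th standard basis vector. The pair $(A,S)$ is \emph{linearly controllable} if the vectors $A^m\be_j$, with $j\in S$ and $0\le m<n$, span $\mathbb R^n$. This is Kalman's condition for the system $\dot\bx=A\bx+\sum_{j\in S}u_j\be_j$. The pair is \emph{quantum controllable} if $iA$ and the matrices $i\be_j\be_j^T$, $j\in S$, generate the Lie algebra $u(n)$.

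Now color $S$ black and the other vertices white. A black vertex with exactly one white neighbor may \emph{force} that neighbor to become black. If repeated forces make all of $V$ black, then $S$ is a \emph{zero forcing set}. The least size of such a set is the \emph{zero forcing number} $\Z(G)$ \cite{AIM,BG07}.

Burgarth, D'Alessandro, Hogben, Severini and Young \cite{BDHSY} studied matrices with graph $G$ whose nonzero off-diagonal entries all have the same sign. We call these the \emph{same-sign matrices} of $G$. They proved that linear and quantum controllability are equivalent for such matrices \cite[Theorem 3.7 and Corollary 3.8]{BDHSY}, and that both hold when $S$ is a zero forcing set \cite[Theorem 4.1]{BDHSY}. We call $S$ a \emph{same-sign control set} if $(A,S)$ is controllable, in these two equivalent senses, for every same-sign matrix $A$ of $G$. Their theorem thus says that every zero forcing set is a same-sign control set.

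If the off-diagonal signs are also allowed to vary, zero forcing is necessary as well as sufficient for linear controllability of the whole class. This was shown by Monshizadeh, Zhang and Camlibel \cite{MZC}; see \cite{survey} for a recent survey. With fixed signs one can do better. Goldberg and Berman \cite{GB} introduced a signed forcing rule to bound nullities, and Mousavi, Haeri and Mesbahi \cite{MHM} applied it to controllability. This rule shows, for example, that the hypercube $Q_d$, $d\ge3$, has a same-sign control set of size $\frac34\Z(Q_d)$ \cite[Section 6]{GB}. For weighted Laplacians, zero forcing is compared with bounds based on distances in \cite{YSAK}. Algebraic criteria for controllability of all matrices with a given sign pattern appear in \cite{Tsa,HRS}. To our knowledge, no earlier work determines how large $\Z(G)$ can be when $G$ has a small same-sign control set, or limits the gain obtainable from all possible sign-based rules.

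\subsection{Contribution of the paper and physical motivation}

Let $f(n,s)$ be the largest zero forcing number of a connected graph of order $n$ that has a same-sign control set of size at most $s$. Our main result is that, for each fixed $s\ge 1$,
\begin{equation}\label{limit}
\lim_{n\to\infty}\frac{f(n,s)}{n}=
\begin{cases}
0 & \text{if } s\le2,\\
1/3 & \text{if } 3\le s\le6,\\
3/7 & \text{if } s\ge7.
\end{cases}
\end{equation}
The lower bounds come from explicit graphs of maximum degree at most six. One family is planar, is controlled from three vertices, and has $\Z(G)=n/3+2$. The other is built from the Fano plane, is controlled from seven vertices, and has $\Z(G)=3n/7+4$. Thus, under exactly the hypotheses of \cite{BDHSY}, zero forcing can ask for a positive fraction of the network when a constant number of controls suffices.

The main work is to prove that these examples cannot be improved. We show that every same-sign control set, of any size $s$, satisfies
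\begin{equation}\label{main}
2s(s+1)\ \ge\ 7\Z(G)-3n .
\end{equation}
So if $\Z(G)\ge(3/7+\delta)n$ for a fixed $\delta>0$, then $\Omega(\sqrt n)$ controls are necessary, whatever criterion is used to select them. For planar graphs the threshold is $1/3$ instead of $3/7$. If an arbitrary pattern of signs is prescribed in place of a single sign, it is $1/2$.

The proof has two parts. First, we use an argument of Seymour \cite{Sey} on hypergraph coloring to show that, after at most $\binom s2$ vertices are added, every same-sign control set colors the graph by a block version of zero forcing. The blocks are nonnegative sign-nonsingular matrices, which correspond to digraphs without even cycles. Second, we show that such a digraph on $k$ vertices has a feedback vertex set of size at most $3k/7$. This part builds on the theorem of Guenin and Thomas \cite{GT} on packing directed cycles, which in turn rests on the solution of P\'olya's permanent problem \cite{McC,RST}. The best earlier bound we know for this class is $k/2$, a consequence of the coloring theorem in \cite{GSW}. The constant $3/7$ also occurs in \cite{AGLYZ}, for the different class of oriented graphs of maximum degree at most four.

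Physically, same-sign matrices describe continuous time quantum walks with arbitrary site energies and with hopping amplitudes of a common sign. A same-sign control set is a placement of controls that works whatever these values turn out to be, although the control functions may depend on them. We also show that the same sets arise if one only requires controllability of all positively weighted Laplacians. Hence \eqref{limit} and \eqref{main} apply to consensus networks as well.

Section \ref{sprelim} contains terminology and a combinatorial test for control sets. Section \ref{sfvs} proves the bound on feedback vertex sets. Section \ref{szf} proves \eqref{limit} and \eqref{main} and gives the examples, and Section \ref{send} concludes.

\section{Sign pattern terminology and preliminary results}\label{sprelim}

We write $M[U,W]$ for the submatrix of $M$ with rows $U$ and columns $W$. For $T\subseteq V$, let $\partial T$ be the set of vertices of $T$ that have a neighbor outside $T$. We use the following standard test for a real symmetric matrix $A$: the pair $(A,S)$ is linearly controllable if and only if no eigenvector of $A$ vanishes on $S$. It holds because the orthogonal complement of the span of the vectors $A^m\be_j$ is the largest $A$-invariant subspace consisting of vectors that vanish on $S$.

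It costs nothing to allow general signs at first. A \emph{signing} of $G$ is a symmetric $\{0,\pm1\}$ matrix $P=[p_{uv}]$ with graph $G$ and zero diagonal. Let $\Q(P)$ be the set of real symmetric matrices whose off-diagonal entries have the same signs as those of $P$. We call $S$ a \emph{$P$-control set} if $(A,S)$ is linearly controllable for all $A\in\Q(P)$. Replacing $A$ by $-A$ does not affect controllability. So the same-sign control sets are the $A_G$-control sets, where $A_G$ is the adjacency matrix.

A real matrix $M$ is \emph{balanceable} if there is a vector $\eps$ with entries $\pm1$ such that every row of $M\diag(\eps)$ has a positive entry and a negative entry. We say that $\eps$ \emph{balances} $M$. A matrix with no rows is balanceable. For a $\{0,1\}$ matrix, the condition says that the hypergraph formed by its rows is $2$-colorable.

The equivalence of (a) and (b) below is an elementary criterion of the kind found in \cite{Tsa,HRS}. We include a proof for completeness.

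\begin{prop}\label{crit}
Let $G$ be connected, let $P$ be a signing of $G$, and let $\emptyset\ne S\subseteq V$. The following are equivalent.
\begin{enumerate}
\item[(a)] $S$ is a $P$-control set.
\item[(b)] There is no $T$ with $S\subseteq T\subsetneq V$ such that $P[\partial T,V\setminus T]$ is balanceable.
\end{enumerate}
If $P=A_G$, they are also equivalent to the following.
\begin{enumerate}
\item[(c)] $(L,S)$ is linearly controllable for every Laplacian $L$ of $G$ with positive edge weights.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that an eigenvector $\bx$ of some $A\in\Q(P)$ vanishes on $S$, and let $T$ be its zero set. For $u\in\partial T$ we have $\sum_{w\notin T}a_{uw}x_w=0$, and this sum has a nonzero term. It therefore has terms of both signs, so the signs of $\bx$ balance $P[\partial T,V\setminus T]$. Thus (b) implies (a).

Conversely, suppose that $S\subseteq T\subsetneq V$ and that $\eps$ balances $P[\partial T,V\setminus T]$. Extend $\eps$ by zero on $T$. For $u\in\partial T$ and $\sigma=\pm1$, let $d(u,\sigma)\ge1$ be the number of vertices $w$ with $p_{uw}\eps_w=\sigma$. On each edge $uw$ with $u\in T$ and $w\notin T$, put
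\[
a_{uw}=a_{wu}=\frac{p_{uw}}{d(u,p_{uw}\eps_w)}.
\]
Let the other off-diagonal entries of $A$ equal those of $P$. Then $A\eps$ vanishes on $T$, and the diagonal entries outside $T$ can be chosen so that $A\eps=0$. Thus (a) implies (b).

Now let $P=A_G$. Clearly (a) implies (c). Suppose again that (b) fails, and keep $T$, $\eps$ and $d$ as above. On the edges $vw$ with $\eps_v\ne\eps_w$, define $\phi_{vw}=-\phi_{wv}$ by
\[
\phi_{vw}=\frac{\eps_v}{d(w,\eps_v)}\quad(v\notin T,\ w\in T),\qquad
\phi_{vw}=\eps_v\quad(v,w\notin T).
\]
Then $\phi_{vw}$ has the sign of $\eps_v-\eps_w$. Let $g_v=\sum_w\phi_{vw}$, summed over these edges at $v$. We have $g_v=0$ on $T$.

Let $C$ be a component of the subgraph induced by $\{v:\eps_v=\sigma\}$, where $\sigma=\pm1$, and let $L_C$ be its unweighted Laplacian. We have $\sigma g_v\ge0$ on $C$. The inequality is strict somewhere on $C$, since $G$ is connected and $C\neq V$. As $t\to\infty$, the vector $\bx_C=(I-tL_C)^{-1}g_C$ tends to the constant vector whose value is the mean of $g$ on $C$. Take $t$ large, assemble the vectors $\bx_C$, and put $\bx=0$ on $T$. Then $\sgn x_v=\eps_v$ for all $v$.

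Give the edge $vw$ weight $t$ if $\eps_v=\eps_w$, and weight $\phi_{vw}/(x_v-x_w)>0$ otherwise. The resulting Laplacian satisfies $(L\bx)_C=tL_C\bx_C+g_C=\bx_C$ for each $C$, and $(L\bx)_v=g_v=0$ on $T$. So $L\bx=\bx$, and (c) fails.
\end{proof}

A square real matrix is \emph{sign-nonsingular} (SNS) if every matrix with its sign pattern is nonsingular. Equivalently, its determinant expansion has a nonzero term and all nonzero terms have the same sign \cite[Chapter 1]{BS}. The columns of an SNS matrix can therefore be permuted, and some rows negated, to make the diagonal positive.

For a square matrix $M$ with positive diagonal, let $D(M)$ be the digraph with an arc $i\to j$ whenever $i\ne j$ and $m_{ij}\ne0$. Throughout, cycles and walks in digraphs are directed. A cycle of $D(M)$ with $q$ positive entries contributes the factor $(-1)^{q-1}$ to the sign of a determinant term. This gives the following classical fact \cite{BS}.

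\begin{prop}\label{sns}
A square matrix $M$ with positive diagonal is SNS if and only if every cycle of $D(M)$ contains an odd number of arcs with positive entries. If $M$ is nonnegative, this says that $D(M)$ has no even cycle.
\end{prop}

The next lemma is used in the proof of Lemma \ref{sweep}. For $\{0,1\}$ matrices it is essentially due to Seymour \cite{Sey}, and we follow his linear algebraic argument.

\begin{lem}\label{seymour}
Let $M$ have no zero column. Suppose that $M$ is not balanceable, but that every proper subset of its rows forms a balanceable matrix. Then $M$ has at least as many rows as columns, and if $M$ is square then it is SNS.
\end{lem}

\begin{proof}
It suffices to show that every $M'$ with the sign pattern of $M$ has independent columns. Suppose that $M'\bx=0$ with $\bx\ne0$, and let $X$ be the support of $\bx$. Each row with a nonzero entry in $X$ has entries of both signs in $M\diag(\bx)$, and there is at least one such row. The remaining rows are therefore balanced by some $\eps$, and they vanish on $X$. Replacing $\eps_w$ by $\sgn x_w$ for $w\in X$ gives a vector that balances $M$, a contradiction.
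\end{proof}

\section{Feedback vertex sets and even cycles}\label{sfvs}

The digraphs we study have no loops, and parallel arcs are ignored. A \emph{feedback vertex set} of $D$ is a set of vertices that meets every cycle. Let $\tau(D)$ be the least size of such a set, and let $\nu(D)$ be the largest number of vertex-disjoint cycles. Following \cite{GT}, we say that $D$ \emph{packs} if $\tau(D')=\nu(D')$ for every subdigraph $D'$ of $D$.

A \emph{minor} of $D$ is obtained from a subdigraph by repeatedly contracting an arc that is the only arc leaving its tail or the only arc entering its head. An \emph{odd double cycle} is obtained from an undirected cycle of odd length at least three by replacing each edge with two opposite arcs. Let $F_7$ be the digraph on $\mathbb Z_7$ with arcs $i\to i+1$ and $i\to i+3$. The sets $\{i,i+1,i+3\}$ are the lines of the Fano plane, whose incidence graph is the Heawood graph.

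Suppose that $D$ is strongly connected but $D-v$ is not. Then $V(D)\setminus\{v\}$ splits into nonempty sets $X_1,X_2$ with no arc from $X_2$ to $X_1$. For $h=1,2$, form $D_h$ by deleting the arcs within $X_{3-h}\cup\{v\}$ and identifying this set to a single vertex, again called $v$. Then $D$ is a \emph{$1$-sum} of $D_1$ and $D_2$. Both are strongly connected and have fewer vertices than $D$.

We use the following results.

\begin{thm}[Guenin and Thomas \cite{GT}]\label{gt}\leavevmode
\begin{enumerate}
\item[(a)] A digraph packs if and only if it has neither an odd double cycle nor $F_7$ as a minor.
\item[(b)] If a strongly connected digraph $D$ is a $1$-sum of $D_1$ and $D_2$, then $D_1$ and $D_2$ are minors of $D$, and $D$ packs if and only if both of them pack.
\item[(c)] A strongly $2$-connected digraph with no odd double cycle minor either packs or is isomorphic to $F_7$.
\item[(d)] If $M$ has positive diagonal and the bipartite graph of its nonzero entries is planar, then $D(M)$ packs.
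\end{enumerate}
\end{thm}

In \cite{GT}, part (a) is Theorem 1.1, part (b) is Proposition 3.3 and the first line of its proof, and part (d) is Corollary 4.1 with Remark 5.1. Part (c) combines (a) with Proposition 5.2 and Theorems 5.3 and 5.4 there, which are based on \cite{McC,RST}. Its exceptional case is the Heawood graph, whose perfect matchings are all equivalent under automorphisms and yield $F_7$.

The next lemma is the easy direction of a theorem of Seymour and Thomassen \cite{ST}.

\begin{lem}\label{nodouble}
A digraph with no even cycle has no odd double cycle minor.
\end{lem}

\begin{proof}
Consider the property that the arcs can be weighted modulo $2$ so that every cycle has weight $1$. Our digraph has this property, with all weights equal to $1$, and the property passes to subdigraphs. It also passes to the permitted contractions. Indeed, if $uv$ is the only arc entering $v$, add its weight to every arc leaving $v$ before contracting it; the other case is symmetric.

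An odd double cycle does not have the property. Its arcs can be partitioned into an odd number of cycles of length two, and also into two long cycles, so the total weight would be both odd and even.
\end{proof}

We now describe the digraphs of this kind that fail to pack.

\begin{defn}
A \emph{Fano partition} of $D$ is a partition of $V(D)$ into sets $V_i$, $i\in\mathbb Z_7$, with \emph{roots} $r_i\in V_i$, such that for every $i$:
\begin{enumerate}
\item[(i)] every arc leaving $V_i$ ends in $V_{i+1}$ or $V_{i+3}$;
\item[(ii)] every walk that meets $V_i$, but begins and ends outside $V_i$, contains $r_i$.
\end{enumerate}
\end{defn}

\begin{lem}\label{fano}
A strongly connected digraph $D$ with no odd double cycle minor either packs or has a Fano partition.
\end{lem}

\begin{proof}
We use induction on the number of vertices, and assume that $D$ does not pack. By Theorem \ref{gt}(a), $D$ has at least seven vertices. If $D$ is strongly $2$-connected, then it is $F_7$ by Theorem \ref{gt}(c), and the singletons form a Fano partition.

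Otherwise $D$ is a $1$-sum of $D_1$ and $D_2$, with $v,X_1,X_2$ as above. By Theorem \ref{gt}(b), some $D_h$ does not pack, and it has no odd double cycle minor. By induction, $D_h$ has a Fano partition. Add all of $X_{3-h}$ to the part containing $v$, and keep the same roots. This gives a partition $(V_i)$ of $V(D)$ that satisfies (i).

To check (ii), let $R$ be a walk in $D$ that meets $V_i$ but begins and ends outside it. Identifying $X_{3-h}\cup\{v\}$ to $v$ turns $R$ into a walk of the same kind in $D_h$, and that walk contains $r_i$. If $r_i\ne v$, then $R$ itself contains $r_i$.

If $r_i=v$, then $R$ meets $X_{3-h}\cup\{v\}$. This set lies in $V_i$, so $R$ begins and ends in $X_h$. If $R$ avoided $v$, it would use an arc from $X_1$ to $X_2$ and also an arc from $X_2$ to $X_1$. There is no arc of the second kind, so $R$ contains $v$.
\end{proof}

\begin{thm}\label{fvs}
If $D$ is a loopless digraph on $k$ vertices with no even cycle, then $\tau(D)\le3k/7$. If in addition $D$ packs, and in particular if $k\le6$, then $\tau(D)\le k/3$.
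\end{thm}

\begin{proof}
Every cycle has at least three vertices, so $\tau(D)=\nu(D)\le k/3$ if $D$ packs. If $k\le6$, then $D$ packs by Lemma \ref{nodouble} and Theorem \ref{gt}(a).

We prove the general bound by induction on $k$. Since $\tau$ is additive over strong components, we may assume that $D$ is strongly connected and does not pack. By Lemmas \ref{nodouble} and \ref{fano}, $D$ has a Fano partition. Put
\[
k_i=|V_i|,\qquad t_i=\tau(D[V_i]),\qquad t_i'=\tau(D[V_i]-r_i).
\]
Then $t_i\in\{t_i',t_i'+1\}$. By induction, $t_i\le3k_i/7$ and $t_i'\le3(k_i-1)/7$.

The vertices $0,1,2,3$ induce an acyclic subdigraph of $F_7$. Hence each set $J=\{j,j+1,j+2\}$ is a feedback vertex set of $F_7$. Given such a $J$, choose a set $F\subseteq V(D)$ as follows. For $i\in J$, take $r_i$ and a minimum feedback vertex set of $D[V_i]-r_i$. For $i\notin J$, take a minimum feedback vertex set of $D[V_i]$.

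The set $F$ meets every cycle that lies in a single part. By (i), any other cycle projects to a closed walk of positive length in $F_7$, so it meets some $V_i$ with $i\in J$. Starting the cycle outside $V_i$ and applying (ii), we see that it contains $r_i\in F$. Thus $F$ is a feedback vertex set. Averaging $|F|$ over the seven choices of $J$ gives
\[
\tau(D)\le\sum_{i\in\mathbb Z_7}\Bigl(\tfrac37(1+t_i')+\tfrac47t_i\Bigr).
\]
If $t_i=t_i'+1$, the $i$th summand equals $t_i\le3k_i/7$. If $t_i=t_i'$, it equals $\frac37+t_i'\le3k_i/7$. Summing over $i$ completes the proof.
\end{proof}

\begin{ex}\label{f7}
The digraph $F_7$ has no even cycle. Indeed, a cycle of length $\ell\in\{2,4,6\}$ with $b$ steps of size $3$ satisfies $\ell+2b\equiv0\pmod7$ and $0\le b\le\ell$. This forces $\ell=6$ and $b=4$. Three cyclically consecutive steps are then $3,3,1$, and they return to their starting vertex, which is impossible in a cycle of length six. Since $\tau(F_7)=3$ \cite{GT}, disjoint copies of $F_7$ show that Theorem \ref{fvs} is sharp.
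\end{ex}

\section{Zero forcing and controllability with fixed signs}\label{szf}

Throughout this section $G$ is connected and has order $n$, and $P$ is a signing of $G$. We use a forcing rule that colors several vertices at once. A rule of the same form, for networks in which some weights are constrained to be equal, was used by Jia, Trentelman, Baar and Camlibel \cite{JTBC}.

\begin{defn}
Let $U$ be a nonempty set of black vertices, and let $W$ be the set of all white vertices with a neighbor in $U$. If $|W|=|U|$ and $P[U,W]$ is SNS, then coloring $W$ black is a \emph{P\'olya force} of \emph{size} $|U|$. A set from which P\'olya forces color all of $V$ is a \emph{P\'olya forcing set} for $P$.
\end{defn}

The P\'olya forces of size one are the ordinary forces. Whether a proposed P\'olya force is valid can be checked in polynomial time \cite{McC,RST}.

\begin{lem}\label{sound}
Every P\'olya forcing set for $P$ is a $P$-control set.
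\end{lem}

\begin{proof}
Let $A\in\Q(P)$ and $A\bx=\lambda\bx$, and suppose that $\bx$ vanishes on the vertices that are currently black. If $U$ forces $W$, the equations indexed by $U$ read $A[U,W]\bx_W=0$. Since $P[U,W]$ is SNS, $\bx_W=0$. By induction, $\bx=0$ whenever $\bx$ vanishes on a P\'olya forcing set.
\end{proof}

The next lemma is an approximate converse. The number of added vertices does not depend on $n$.

\begin{lem}\label{sweep}
Let $S$ be a $P$-control set of size $s$. Then $S$ is contained in a set $S'$ with $|S'|\le s(s+1)/2$ from which P\'olya forces of size at most $s$ color all of $V$.
\end{lem}

\begin{proof}
We construct sets $S=T_0\subsetneq T_1\subsetneq\dots\subsetneq T_m=V$. Suppose that $T_{i-1}\ne V$. By Proposition \ref{crit}, there is an inclusion-minimal set $U_i\subseteq\partial T_{i-1}$ such that $P[U_i,V\setminus T_{i-1}]$ is not balanceable. Let $W_i$ be the set of vertices outside $T_{i-1}$ with a neighbor in $U_i$, and put $T_i=T_{i-1}\cup W_i$. Both $U_i$ and $W_i$ are nonempty. By Lemma \ref{seymour}, $|W_i|\le|U_i|$, and $P[U_i,W_i]$ is SNS if equality holds. Call step $i$ \emph{square} if equality holds.

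Let $b_i=|\partial T_i|$. No vertex of $U_i$ has a neighbor outside $T_i$, so
\[
\partial T_i\subseteq(\partial T_{i-1}\setminus U_i)\cup W_i,
\qquad
b_i\le b_{i-1}-|U_i|+|W_i|.
\]
Hence $s\ge b_0\ge b_1\ge\cdots$, and $|U_i|\le s$ for all $i$. At a step that is not square, $b_i<b_{i-1}$ and $|W_i|\le b_{i-1}-1$. The values of $b_{i-1}$ at these steps are therefore distinct elements of $\{1,\dots,s\}$. The corresponding sets $W_i$ have total size at most $\sum_{b=1}^s(b-1)=\binom s2$.

Let $S'$ be the union of $S$ with these sets. Then $|S'|\le s(s+1)/2$. If step $i$ is square and the black set is $S'\cup T_{i-1}$, then the white neighbors of $U_i$ are exactly $W_i$. So the square steps, taken in order, are P\'olya forces that color $V\setminus S'$.
\end{proof}

We next replace P\'olya forces by ordinary ones. In a P\'olya force from $U$ to $W$, a nonzero determinant term of $P[U,W]$ gives a bijection $w\mapsto u_w$ from $W$ to $U$ with $u_w$ adjacent to $w$. Fix one. The \emph{digraph of the force} has vertex set $W$, with an arc $w\to w'$ whenever $w'\ne w$ and $u_w$ is adjacent to $w'$. It is $D(M)$, where $M$ is $P[U,W]$ normalized to have these entries as its positive diagonal.

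\begin{lem}\label{simulate}
Suppose that a sequence of P\'olya forces colors $V$ from $S'$, and that the digraph $D$ of each force satisfies $\tau(D)\le c\,|V(D)|$. Then
\[
\Z(G)\le cn+(1-c)|S'|.
\]
\end{lem}

\begin{proof}
Add to $S'$ a minimum feedback vertex set of the digraph of each force. The forced sets partition $V\setminus S'$, so the result has at most $|S'|+c(n-|S'|)$ vertices. We claim that it is a zero forcing set.

Consider the P\'olya forces in order. Let the current one be from $U$ to $W$, and assume that $S'$ and all earlier forced sets are black. Then $U$ is black, and so are all its neighbors outside $W$. The white vertices of $W$ induce an acyclic subdigraph of the digraph of the force. As long as any remain, one of them, say $w$, has no white out-neighbor. Then $w$ is the only white neighbor of $u_w$, so $u_w$ forces $w$. In this way ordinary forces color all of $W$.
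\end{proof}

We can now limit the improvement that is possible in \cite[Theorem 4.1]{BDHSY}.

\begin{thm}\label{upper}
Let $G$ be a connected graph of order $n$, and let $S$ be a same-sign control set of size $s$. Then
\[
\Z(G)\le\frac{3n+2s(s+1)}{7}.
\]
If $s\le6$ or $G$ is planar, then
\[
\Z(G)\le\frac{n+s(s+1)}{3}.
\]
If $s\le2$, then $S$ is itself a zero forcing set.
\end{thm}

\begin{proof}
Apply Lemma \ref{sweep} with $P=A_G$. The matrix of each force is nonnegative and SNS, so its digraph has no even cycle by Proposition \ref{sns}. By Theorem \ref{fvs}, Lemma \ref{simulate} applies with $c=3/7$. Since $|S'|\le s(s+1)/2$, this gives the first bound.

If $s\le6$, each of these digraphs has at most six vertices. If $G$ is planar, each of them packs by Theorem \ref{gt}(d). In either case we may take $c=1/3$, which gives the second bound.

Finally, let $s\le2$ and consider the sets $U_i$ in the proof of Lemma \ref{sweep}. Suppose that $|U_i|=2$. By minimality, each of the two rows of $A_G[U_i,W_i]$ has at least two nonzero entries. Choose two such columns for each row. A graph with at most two edges is bipartite, so we can give each chosen pair opposite signs. This balances the matrix, a contradiction. Hence $|U_i|=|W_i|=1$ for all $i$, and every step is an ordinary force.
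\end{proof}

The constants $3/7$ and $1/3$ are attained by the following graphs.

\begin{ex}\label{chains}
Let $C_k$ be the cyclic shift matrix of order $k$, and put
\[
B_3=I+C_3,\qquad B_7=I+C_7+C_7^3 .
\]
Their digraphs are a directed triangle and $F_7$. By Proposition \ref{sns} and Example \ref{f7}, both matrices are SNS.

For $k\in\{3,7\}$ and odd $m\ge3$, let $G_{k,m}$ consist of layers $Y_1,\dots,Y_m$, each a copy of $\mathbb Z_k$. Edges join only consecutive layers. The adjacency submatrix with rows in an odd layer and columns in a neighboring even layer is $B_k$. Two consecutive layers thus induce a hexagon if $k=3$, and the Heawood graph if $k=7$. The graph is connected, has order $n=km$, and has maximum degree $4$ or $6$, respectively.

The graph $G_{3,m}$ is planar. To draw it, put $Y_i$ on a circle of radius $i$, with vertex $a$ at angle $2a\pi/3$ for odd $i$ and $(2a-1)\pi/3$ for even $i$. Each annulus then contains a zigzag hexagon.

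Once $Y_1,\dots,Y_i$ are black, $Y_i$ forces $Y_{i+1}$ by a P\'olya force with matrix $B_k$ or $B_k^T$. By Lemma \ref{sound}, \emph{$Y_1$ is a same-sign control set, of size $k$}.

To compute the zero forcing number, recall that $\Z(G)$ is at least the nullity, over any field, of a symmetric matrix with graph $G$ \cite{AIM}. We use the adjacency matrix over $\mathbb F_2$. In $\mathbb F_2[x]$, the polynomial $1+x$ divides $x^3-1$, and $1+x+x^3$ divides $x^7-1$. So the circulant $B_k$ has rank $r=2$ for $k=3$, and rank $r=4$ for $k=7$.

The block of the adjacency matrix between all odd and all even layers is $N\otimes B_k$, where $N$ is the biadjacency matrix of the path on $m$ vertices. Since $N$ has rank $(m-1)/2$, the adjacency matrix has rank $(m-1)r$ and nullity $(k-r)m+r$. Lemma \ref{simulate} and Theorem \ref{fvs}, with $S'=Y_1$, give matching upper bounds. Therefore
\[
\Z(G_{3,m})=m+2=\frac n3+2,\qquad \Z(G_{7,m})=3m+4=\frac{3n}{7}+4 .
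\]
\end{ex}

\begin{cor}\label{phase}
We have $f(n,s)\le s$ for $s\le2$, and $f(n,s)=n/3+O(1)$ for $3\le s\le6$. For $s\ge7$,
\[
\frac{3n}{7}-O(1)\le f(n,s)\le\frac{3n+2s(s+1)}{7},
\]
where the implied constants are absolute. In particular, \eqref{limit} holds. For planar graphs the corresponding limit is $1/3$ for every fixed $s\ge3$. All these statements remain true if controllability is required only for the Laplacians of $G$ with positive edge weights.
\end{cor}

\begin{proof}
The upper bounds are Theorem \ref{upper}. For the lower bounds, let $k\in\{3,7\}$ and $n\ge3k$, and take the largest odd $m$ with $km\le n$. Attach a path with $n-km<2k$ new vertices to one vertex of the last layer of $G_{k,m}$. The first layer is still a P\'olya forcing set, and planarity is preserved for $k=3$. Each new vertex lowers the nullity over $\mathbb F_2$ by at most one, so the lower bounds in Example \ref{chains} change by $O(1)$. The last assertion is Proposition \ref{crit}(c).
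\end{proof}

It is natural to ask what happens if the signs are prescribed but need not be equal. The threshold then rises to $1/2$.

\begin{thm}\label{signed}
Let $P$ be any signing of a connected graph $G$ of order $n$, and let $S$ be a set of $s$ vertices. If $(A,S)$ is linearly controllable for every $A\in\Q(P)$, or quantum controllable for every $A\in\Q(P)$, then
\[
\Z(G)\le\frac n2+\frac{s(s+1)}4 .
\]
\end{thm}

\begin{proof}
We may assume that $n\ge2$. An eigenvector of $A$ that vanishes on $S$ spans a subspace invariant under $A$ and all $\be_j\be_j^T$, $j\in S$. So quantum controllability implies linear controllability, and in both cases $S$ is a $P$-control set.

Apply Lemma \ref{sweep}. By Proposition \ref{sns}, the digraph of each force has a $\{0,1\}$ weighting of its arcs in which every cycle has odd weight. Garlet Millani, Steiner and Wiederrecht \cite{GSW} proved that the vertex set of such a digraph can be partitioned into two sets that induce acyclic subdigraphs. The smaller set is a feedback vertex set, so Lemma \ref{simulate} applies with $c=1/2$.
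\end{proof}

\begin{ex}
Two controls already attain the constant $1/2$. Take $m\ge2$ layers of two vertices each. Join consecutive layers completely, with the SNS sign block $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, and add a positive edge inside the first layer $S$. Then $S$ is a P\'olya forcing set, so $(A,S)$ is linearly controllable for all $A\in\Q(P)$.

It is also quantum controllable. The proof of \cite[Theorem 3.7]{BDHSY} uses the sign hypothesis only to find, for distinct $j,j'\in S$, an exponent $d<n$ with $(A^d)_{jj'}\ne0$, and here $d=1$ works.

On the other hand, any vertex outside a layer that is adjacent to one vertex of that layer is adjacent to both. So every zero forcing set meets every layer, and $\Z(G)\ge m=n/2$.
\end{ex}

\section{Conclusion}\label{send}

For connected networks with couplings of one sign, zero forcing exactly characterizes the control sets of size one or two. From three controls on, the zero forcing number can be linear in the order of the graph. For any fixed number of controls, however, it is at most $3n/7+O(1)$, and a chain of Fano planes attains this constant with seven controls. P\'olya forcing accounts for the difference: it is sufficient for controllability, and it is necessary after the addition of at most $\binom s2$ vertices.

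We have not determined the correct dependence on $s$ in the second term of Theorem \ref{upper}. The theorem gives the asymptotic value of $f(n,s)$ for $7\le s=o(\sqrt n)$, but it gives no information once $s(s+1)\ge2n$. For P\'olya forcing sets of size $s$ with $P=A_G$, Lemma \ref{simulate} and Theorem \ref{fvs} give the stronger bound $\Z(G)\le(3n+4s)/7$, with equality for $G_{7,m}$. It is open whether $\Z(G)\le3n/7+O(s)$ holds for all same-sign control sets.

\end{document}
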